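# What Sequential Randomization and Sequential Irrelevance Can Prove

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unobserved variables may be dropped from a sequential decision problem if they do not influence the actions (*sequential randomization*), or if they do not influence later observations (*sequential irrelevance*). We treat these two conditions as rules of inference, to be used any number of times, either to discard unobserved variables or to introduce new ones, and we ask what they can prove. For discrete actions and arbitrary other variables, and with no positivity or graphical assumptions, we find a complete invariant of the two rules. It follows that they can remove all the unobserved variables exactly when Robins's single-world *sequential exchangeability* holds. Three steps then suffice: irrelevance, randomization, irrelevance. Interchanging the two rules in this derivation characterizes cross-world exchangeability. If new variables may not be introduced, no bounded number of steps suffices, and deciding whether a derivation exists is NP-complete.

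## 1 Introduction

A doctor who adjusts a patient's treatment over a series of visits usually knows more than is written in the notes. An analyst who wants to use those notes to evaluate a treatment strategy, by the $G$-computation formula of Robins (1986), must argue that the missing information does no harm. Two arguments are standard. A genotype may affect the course of the disease, but be unknown to the doctor. A preference for tablets over injections may sway the doctor, but have no bearing on the disease.

Dawid and Didelez (2010) formalized these arguments as sequential randomization and sequential irrelevance. Each leads from *extended stability*, an assumption involving the unobserved variables, to *simple stability* (or sequential ignorability), which involves only the recorded ones. Dawid and Constantinou (2014) showed that, for discrete variables, the second argument needs no positivity condition.

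The arguments can be combined. We may discard some variables by one of them, and then find that the other applies to what remains. We may also introduce a variable, such as the doctor's overall impression of the patient, in order to discard those that it summarizes. So which problems can be shown to be ignorable by some finite combination of the two arguments?

The answer is a condition from the theory of potential responses, although neither argument mentions these. A derivation exists if and only if the problem is sequentially exchangeable in the single-world sense (Theorem 4.2). More generally, we determine when one set of unobserved variables can be traded for another (Theorem 4.1). The order of the arguments matters, and the two orders correspond exactly to single-world and cross-world exchangeability (Theorem 5.1).

Combinations of the two arguments have long been used as sufficient conditions: see Stone (1993) and Robins (1997), and the covariate reductions studied by de Luna et al. (2011) and Guo et al. (2022). In continuous time, Røysland et al. (2022) call unobserved processes *eliminable* if they can be removed block by block, using graphical forms of the two conditions. The closest converses we know are also graphical. Pearl and Robins (1995, Theorem 8) recast their criterion for sequential plans as a splitting of the unused variables into two sets. For a single action, Pearl and Paz (2014) link by such steps any two covariate sets that give the same adjustment for all distributions on a given graph. Our results concern individual distributions, with no graph or faithfulness assumption, and allow any number of stages and arbitrary new variables.

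Our main construction adapts the intention-to-treat variable, or natural value of treatment, of Dawid (2021) and Richardson and Robins (2013, 2023). For a single action, irrelevance of that variable is essentially Dawid's definition of ignorability. With several actions it is too strong a requirement, and the variable has to be modified.

We set out the rules in §2, find their invariant in §3, and prove completeness in §4. In §5 we turn to potential responses and the order of the rules, and in §6 to derivations that introduce no new variables. Section 7 concludes. Counter-examples are collected in the Appendix.

## 2 Models and rules

### 2.1 Notation and terminology

The recorded variables are $(L_1,A_1,\dots,L_n,A_n,L_{n+1}\equiv Y)$, in time order. The action $A_i$ takes values in a countable set $\mathcal A_i$. All other variables take values in standard Borel spaces. We write $\bar L_i=(L_1,\dots,L_i)$, and similarly for other sequences. The record available before action $i$ is $H_i=(\bar L_i,\bar A_{i-1})$, and the whole record is $H=H_{n+1}$.

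There are two regimes, indexed by $\sigma\in\{o,s\}$. In the observational regime $o$ a doctor chooses the actions. In the interventional regime they are drawn from the probabilities $s_i(\cdot\mid H_i)$ of a fixed strategy $s$, which may be non-randomized. We say that $s$ has *full support* if all these probabilities are positive. Put
$$S_k=\prod_{j\le k}s_j(A_j\mid H_j),\qquad S_0=1.$$

### 2.2 Extended stability

Let $U=(U_1,\dots,U_n)$ be unobserved variables, with $U_i$ arising just before $A_i$. We take $U_{n+1}$ to be constant.

**Definition 2.1** A *model* is a pair $(P_o,P_s)$ of distributions for $(H,U)$ with the following two properties. First, extended stability holds:
$$(L_i,U_i)\perp\!\!\!\perp\sigma\mid(\bar L_{i-1},\bar U_{i-1},\bar A_{i-1})\qquad(i=1,\dots,n+1).$$
That is, each bounded function of $(L_i,U_i)$ has a conditional expectation with a version common to both regimes. Secondly, $P_s(A_i=a\mid H_i,\bar U_i)=s_i(a\mid H_i)$.

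We name a model by its unobserved variables. A model $\emptyset$, with none, is just a pair of distributions for $H$ satisfying simple stability and following $s$ in the interventional regime.

In any model there is a kernel $q_i$ for $(L_i,U_i)$, given its predecessors, that serves in both regimes. To obtain it, take a regular conditional distribution under $(P_o+P_s)/2$, and note that a version common to the two regimes is also a version under their mixture. Write $g_i(a\mid H_i,\bar U_i)$ for the doctor's probabilities. Let $Q_{\bar a}$ be the distribution of $(\bar L_{n+1},U)$ obtained by running the kernels $q_i$ with the actions fixed at $\bar a$. On the event $\bar A_n=\bar a$ we then have
$$dP_s=S_n\,dQ_{\bar a},\qquad dP_o=\prod_{j\le n} g_j(a_j\mid H_j,\bar U_j)\,dQ_{\bar a}.\tag{1}$$
Conversely, any kernels $q_i$ and $g_i$ define a model.

### 2.3 The two rules

Let $U$ be a model, and let $V_i$ be a measurable function of $(H_i,\bar U_i)$ for each $i\le n$, with $V_{n+1}$ constant. We call $V$ a *reduction* of $U$, and give $(H,V)$ the induced distribution in each regime.

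**Condition R (Sequential randomization)**
$$A_i\perp\!\!\!\perp\bar U_i\mid(H_i,\bar V_i\,;\,o)\qquad(i=1,\dots,n).$$

**Condition I (Sequential irrelevance)**
$$(L_{i+1},V_{i+1})\perp\!\!\!\perp\bar U_i\mid(H_i,\bar V_i,A_i\,;\,s)\qquad(i=1,\dots,n).$$

These are the conditions of Dawid and Constantinou (2014), with $(L_i,V_i)$ in the role of the observable variables. As in their discrete theorem, irrelevance is required only under $s$. We write $U\xrightarrow{R}V$ or $U\xrightarrow{I}V$ when the corresponding condition holds. Theorem 3.1 below confirms that $V$ is then a model.

**Definition 2.2** A *chain* is a finite sequence of models in which consecutive members are joined by an arrow of either type, pointing in either direction. The model $U$ is *removable* if some chain joins it to a model $\emptyset$.

Following an arrow discards unobserved information, and going against an arrow introduces it. The distributions of $H$ are the same throughout a chain, so a removable model exhibits simple stability.

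## 3 An invariant

### 3.1 The agreement profile

Imagine that the doctor watches strategy $s$ being applied, and says at each stage what he would do. For $1\le k\le n$ and $b\in\mathcal A_k$, define
$$G_k(b)=\Big\{\prod_{j<k}g_j(A_j\mid H_j,\bar U_j)\Big\}\,g_k(b\mid H_k,\bar U_k),\qquad T_k(b)=\mathbb E\{G_k(b)\mid H\,;\,s\}.$$
Thus $T_k(b)$ is the probability, given the whole record, that he agreed with the first $k-1$ actions and then proposed $b$. We call the family $(T_k(b))$ the *agreement profile* of the model.

We abbreviate $G_k=G_k(A_k)$ and $T_k=T_k(A_k)$, with $G_0=T_0=1$. Note that $\sum_bG_k(b)=G_{k-1}$.

For bounded measurable $f$ we have
$$\mathbb E\{f(H_k,\bar U_k)\,G_k(b)\,;\,s\}=\mathbb E\{f(H_k,\bar U_k)\,S_{k-1}\,1(A_k=b)\,;\,o\},\tag{2}$$
$$\mathbb E\{f(H_{k+1})\,G_k\,;\,s\}=\mathbb E\{f(H_{k+1})\,S_k\,;\,o\}.\tag{3}$$
In each identity, both sides integrate $f$ against the same product of kernels $q_i$, $s_j$ and $g_j$. By (2), the choice of versions for the $g_j$ affects $G_k(b)$ only on a $P_s$-null set. The profile is therefore well defined, and equalities between profiles are understood to hold almost surely under $P_s$.

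### 3.2 Sequential exchangeability

**Definition 3.1** A model is *sequentially exchangeable* if, for all $k$ and $b$, $T_k(b)$ has a version that is a function of $H_k$.

Informally, as long as the doctor has agreed so far, the later record says nothing further about his next proposal. Proposition 5.1 will identify this with Robins's condition.

Let $\pi_k(b\mid H_k)=P_o(A_k=b\mid H_k)$, and put
$$\Pi_k(b)=\Big\{\prod_{j<k}\pi_j(A_j\mid H_j)\Big\}\,\pi_k(b\mid H_k).$$

**Lemma 3.1**

(i) *If Condition R or Condition I holds with $V$ constant, the model is sequentially exchangeable.*

(ii) *A sequentially exchangeable model exhibits simple stability, and has $T_k(b)=\Pi_k(b)$ for all $k$ and $b$.*

*Proof* (i) Under Condition R we may take $g_j=\pi_j$, so that $G_k(b)$ is itself a function of $H_k$.

Under Condition I, fix $k$. For each $i\ge k$ we have, in regime $s$,
$$A_i\perp\!\!\!\perp\bar U_k\mid H_i\qquad\text{and}\qquad L_{i+1}\perp\!\!\!\perp\bar U_k\mid(H_i,A_i).$$
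Repeated contraction gives $H\perp\!\!\!\perp\bar U_k\mid(H_k\,;\,s)$. Hence $T_k(b)=\mathbb E\{G_k(b)\mid H_k\,;\,s\}$.

(ii) The distribution of $L_1$ is the same in both regimes. Fix $1\le k\le n$ and a bounded function $\phi$ of $L_{k+1}$. Let $w_s$ and $w_o$ be bounded versions of its conditional expectation given $(H_k,A_k)$ in the two regimes. By hypothesis, $T_k=\mathbb E(G_k\mid H\,;\,s)$ is a function of $(H_k,A_k)$. So (3) gives, for every bounded $f=f(H_k,A_k)$,
$$\mathbb E\{f\,(\phi-w_s)\,S_k\,;\,o\}=\mathbb E\{f\,(\phi-w_s)\,T_k\,;\,s\}=0.$$
Thus $w_o=w_s$ on $\{S_k>0\}$, almost surely under $P_o$. Since $P_s(S_k>0)=1$, the function equal to $w_s$ on $\{S_k>0\}$ and to $w_o$ elsewhere serves in both regimes. This proves simple stability.

The distributions of $H$ therefore form a model $\emptyset$, whose doctor uses the $\pi_k$. Apply (2), with $f=f(H_k)$, both to $U$ and to $\emptyset$. The right-hand sides coincide, so $\mathbb E\{G_k(b)\mid H_k\,;\,s\}=\Pi_k(b)$. By hypothesis the left-hand side is $T_k(b)$. ∎

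### 3.3 Invariance

**Theorem 3.1** *If $U\xrightarrow{R}V$ or $U\xrightarrow{I}V$, then $V$ is a model, and it has the same agreement profile as $U$.*

*Proof* Regard $(L_i,V_i)$ as the observable variable at stage $i$, with $U_i$ unobserved. This is again a model, with the same $G_k(b)$, and Lemma 3.1(i) applies to it. By Lemma 3.1(ii) it exhibits simple stability, which is extended stability for $V$. Also, under $s$, the distribution of $A_i$ given $(H_i,\bar V_i)$ is $s_i(\cdot\mid H_i)$. So $V$ is a model.

With superscripts to indicate the model, the last assertion of Lemma 3.1(ii) now reads
$$\mathbb E\{G^U_k(b)\mid H,V\,;\,s\}=G_k^V(b).\tag{4}$$
Taking conditional expectations given $H$ completes the proof. ∎

## 4 Completeness

### 4.1 Stopped intentions

We shall replace the unobserved variables by the doctor's intentions, recorded only up to the first one that is overruled. The stopping resembles the censoring of patients when they depart from a strategy (Hernán et al. 2006). Counter-example A.3 shows that it cannot be omitted.

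Take a model $U$ and distributions $d_i(\cdot\mid H_i,\bar U_i)$ on $\mathcal A_i$. Immediately after $(L_i,U_i)$, generate a new unobserved variable $D_i\in\mathcal A_i\cup\{\dagger\}$ as follows:

- if $D_j=A_j$ for all $j<i$, draw $D_i$ from $d_i(\cdot\mid H_i,\bar U_i)$;
- otherwise set $D_i=\dagger$.

Keep the kernels $q_i$, which ignore $D$. In regime $o$, let $A_i$ be drawn by some rule that uses $D_i$ alone. This defines a model $(U,D)$. Put
$$K_k(b)=\Big\{\prod_{j<k}d_j(A_j\mid H_j,\bar U_j)\Big\}\,d_k(b\mid H_k,\bar U_k).$$

**Lemma 4.1** *Suppose that the observational distribution of $(H,U)$ in the model $(U,D)$ is $P_o$. Then*
$$U\xleftarrow{I}(U,D)\xrightarrow{R}D.\tag{5}$$
*The distribution of $D$ given $H$ under $s$ is determined by the quantities $\mathbb E\{K_k(b)\mid H\,;\,s\}$. If each of these is a function of the corresponding $H_k$, then $D\xrightarrow{I}\emptyset$.*

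*Proof* Neither $q_i$ nor $s_i$ involves $D$. So the interventional distribution of $(H,U)$ is $P_s$, and Condition I holds for the reduction to $U$. Condition R holds for the reduction to $D$, because the doctor uses only $D_i$.

The possible values of $\bar D_k$ have the form $(b_1,\dots,b_m,\dagger,\dots,\dagger)$, where $1\le m\le k$ and $b_j\in\mathcal A_j$. Under $s$, the probability of this value given $(H,U)$ is
$$1(A_j=b_j\text{ for all }j<m)\;1(m=k\text{ or }A_m\ne b_m)\;K_m(b_m).$$
Its probability given $H$ is obtained on replacing $K_m(b_m)$ by $\mathbb E\{K_m(b_m)\mid H\,;\,s\}$. The case $k=n$ proves the second assertion.

Both indicators are functions of $H_k$. Under the final hypothesis we therefore have $\bar D_k\perp\!\!\!\perp H\mid(H_k\,;\,s)$. Weak union and decomposition give $L_{k+1}\perp\!\!\!\perp\bar D_k\mid(H_k,A_k\,;\,s)$, as required. ∎

### 4.2 The reach of the two rules

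**Theorem 4.1** *Two models are joined by a chain if and only if they have the same distribution for $H$ in each regime and the same agreement profile. Four steps then suffice.*

*Proof* Necessity follows from Theorem 3.1.

For sufficiency, apply the construction of §4.1 with $d_i=g_i$. Let the doctor choose $A_i=D_i$, or some fixed action if $D_i=\dagger$. In regime $o$ the value $\dagger$ never occurs, and $A_i$ has distribution $g_i$ given $(H_i,\bar U_i)$. So $(H,U)$ has distribution $P_o$, and (5) holds.

Now consider the model $D$. In regime $o$ we have $D=\bar A_n$. In regime $s$, since $K_k(b)=G_k(b)$, the distribution of $D$ given $H$ is determined by the profile of $U$. Hence two models $U$ and $U'$ as in the statement produce the same model $D$, and
$$U\xleftarrow{I}(U,D)\xrightarrow{R}D\xleftarrow{R}(U',D)\xrightarrow{I}U'.\qquad∎$$

In particular, however complicated the unobserved variables are, the rules can trade them for variables with at most $|\mathcal A_i|+1$ values at stage $i$.

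**Theorem 4.2** *For any model $U$, the following are equivalent.*

(a) *$U$ is removable.*

(b) *$U$ is sequentially exchangeable.*

(c) *There is a model $(U,V)$ such that*
$$U\xleftarrow{I}(U,V)\xrightarrow{R}V\xrightarrow{I}\emptyset.\tag{6}$$

*Proof* A model $\emptyset$ has profile $\Pi_k(b)$, which is a function of $H_k$. So (a) implies (b), by Theorem 3.1. Given (b), take $V=D$ as in the proof of Theorem 4.1. Then $\mathbb E\{K_k(b)\mid H\,;\,s\}=T_k(b)$ is a function of $H_k$, and Lemma 4.1 gives (6). Clearly (c) implies (a). ∎

**Corollary 4.1** *With a single binary action, a model is removable if and only if it exhibits simple stability.*

*Proof* Assume simple stability. Applying (3) both to $U$ and to $\emptyset$ gives $T_1(A_1)=\pi_1(A_1\mid L_1)$. As $T_1(0)+T_1(1)=1$, it follows that $T_1(b)=\pi_1(b\mid L_1)$ for both values of $b$. Now use Theorem 4.2. The converse holds for every model. ∎

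The corollary fails for a ternary action, and for two binary actions: see Counter-examples A.1 and A.2.

### 4.3 Positivity

A model has *extended positivity* if $P_s\ll P_o$. The model $D$ used above usually lacks this property, since the doctor's intention is never overruled in regime $o$. The last step of (6) thus relies on a positivity-free irrelevance rule, of the kind found by Dawid and Constantinou (2014). One might suspect that completeness is an artefact of null events. The next result shows that it is not.

**Theorem 4.3** *Let $U$ be sequentially exchangeable, with finite action sets and with all $g_i\ge\delta$ for some $\delta>0$. Then $V$ can be chosen so that every model in (6) has extended positivity.*

*Proof* We use the construction of §4.1 with a doctor who sometimes ignores his intention. If $D_k\ne\dagger$, he copies $D_k$ with probability $1-\varepsilon$, and otherwise chooses uniformly from $\mathcal A_k$. If $D_k=\dagger$, he chooses uniformly. We shall choose the $d_k$ so as to compensate for this noise.

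Put
$$N_k=|\mathcal A_k|,\qquad \lambda_k=1-\varepsilon+\varepsilon/N_k,\qquad c_k=(1-\varepsilon)\prod_{j<k}\lambda_j.$$
Starting from $K_0=1$, and writing $K_k=K_k(A_k)$, define
$$K_k(b)=\frac{K_{k-1}}{N_k}+\frac1{c_k}\Big\{G_k(b)-\frac{G_{k-1}}{N_k}\Big\}.\tag{7}$$
Then $K_k(b)$ is a function of $(H_k,\bar U_k)$, and $\sum_bK_k(b)=K_{k-1}$. As $\varepsilon\to0$ we have $c_k\to1$, and so, by induction on $k$, $K_k(b)\to G_k(b)$ uniformly. Since $G_k(b)\ge\delta^n$, we can fix $\varepsilon>0$ so that every $K_k(b)$ is positive. Then $d_k(b\mid H_k,\bar U_k)=K_k(b)/K_{k-1}$ is a probability distribution, and the notation agrees with that of §4.1.

We check the observational distribution of $(H,U)$. Fix a value of $(H,U)$. Let $W_k$ be the sum, over the values of $\bar D_k$, of the product of the conditional probabilities of $D_1,A_1,\dots,D_k,A_k$ in the new observational regime, with $W_0=1$. The density of $(H,U)$ with respect to $Q_{\bar a}$ is $W_n$. By (1) it is enough to show that $W_k=G_k$ for all $k$.

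Suppose that $W_{k-1}=G_{k-1}$. The term of $W_{k-1}$ with $\bar D_{k-1}=\bar A_{k-1}$ equals $K_{k-1}\prod_{j<k}\lambda_j$. So weight $c_kK_{k-1}$ goes to copying $D_k$, and the remaining weight is spread uniformly over $\mathcal A_k$. Hence, by (7),
$$W_k=c_kK_k+\frac{G_{k-1}-c_kK_{k-1}}{N_k}=G_k.$$

Again by (7), $K_k(b)$ is a linear combination, with constant coefficients, of $G_0,\dots,G_{k-1}$ and $G_k(b)$. Sequential exchangeability therefore makes $\mathbb E\{K_k(b)\mid H\,;\,s\}$ a function of $H_k$. Lemma 4.1 gives (6) with $V=D$.

Finally, the new doctor gives every action probability at least $\varepsilon/N_k$. So $(U,D)$ has extended positivity, and its reductions inherit it. ∎

If in addition $s$ has full support, then $P_o\ll P_s$ by (1), and extended stability carries each instance of Condition I over to regime $o$. The chain then satisfies the original hypotheses of Dawid and Didelez (2010, Theorems 6.1 and 6.2).

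## 5 The order of the rules

Throughout this section $s$ has full support.

### 5.1 Potential responses

A *representation* of a model $U$ is a jointly distributed array
$$Z=\big(L_i(\bar a_{i-1}),\,U_i(\bar a_{i-1})\big)_{i,\ \bar a_{i-1}}$$
in which the variables along each branch $\bar a$ have distribution $Q_{\bar a}$. One can always be built by running the kernels $q_i$ down the tree of action sequences. There are usually many, since the model does not specify the dependence between branches.

Given $Z$, draw the actions successively from the $g_i$, with $L_i=L_i(\bar A_{i-1})$ and $U_i=U_i(\bar A_{i-1})$. By (1), the realized variables have distribution $P_o$. Using the $s_i$ instead would give $P_s$.

Write $L(\bar a)$ for the $L$'s along branch $\bar a$, and $\mathbf L$ for those on all branches. With actions drawn from the $g_i$, consider the conditions
$$A_k\perp\!\!\!\perp L(\bar a)\mid(\bar L_k,\ \bar A_{k-1}=\bar a_{k-1})\qquad\text{for all }k,\ \bar a,\tag{8}$$
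$$A_k\perp\!\!\!\perp\mathbf L\mid H_k\qquad\text{for all }k.\tag{9}$$
Condition (8) is the *single-world* exchangeability of Robins (1986, 1997), in the form that covers intermediate observations as well as $Y$. Condition (9) is its *cross-world* strengthening. For $n=1$, (9) is the independence part of strong ignorability (Rosenbaum and Rubin 1983). Richardson and Robins (2013, 2023) discuss the distinction.

**Proposition 5.1** *In any representation, (8) holds if and only if the model is sequentially exchangeable.*

*Proof* The probability that $\bar A_{k-1}=\bar a_{k-1}$ and $A_k=b$, given $Z$, is $G_k(b)$ evaluated along branch $\bar a$. Since $S_n$ is a positive function of $H$ alone, (1) shows that the distribution of $U$ given $\bar L_{n+1}$ under $Q_{\bar a}$ is its distribution given $H=(\bar L_{n+1},\bar a)$ under $P_s$. Hence
$$P\{\bar A_{k-1}=\bar a_{k-1},\,A_k=b\mid L(\bar a)\}=T_k(b),$$
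evaluated at $H=(L(\bar a),\bar a)$.

So (8) says that each ratio $T_k(b)/T_{k-1}$ agrees with a function of $H_k$ where $T_{k-1}>0$. Where $T_{k-1}=0$ we have $T_k(b)=0$. By induction on $k$, this is equivalent to Definition 3.1. ∎

### 5.2 Interchanging the rules

**Theorem 5.1** *Let $U$ be a model, and let $s$ have full support.*

(a) *There is a chain $U\xleftarrow{I}(U,V)\xrightarrow{R}V\xrightarrow{I}\emptyset$ if and only if some representation satisfies the single-world condition (8).*

(b) *There is a chain $U\xleftarrow{R}(U,V)\xrightarrow{I}V\xrightarrow{R}\emptyset$ if and only if some representation satisfies the cross-world condition (9).*

*Proof* Part (a) combines Theorem 4.2 with Proposition 5.1.

For (b), suppose first that $Z$ satisfies (9). We use the familiar device of treating potential responses as unobserved baseline variables. Adjoin $Z$ to $U_1$. This gives a model, since $Z$ has the same distribution in both regimes, and each $(L_i,U_i)$ is a fixed function of $Z$ and the earlier actions.

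Let $V_1=\mathbf L$, and let the other $V_i$ be constant. The doctor uses only $(H_i,\bar U_i)$. So the reduction to $(U,V)$ satisfies Condition R, and is a model by Theorem 3.1. For the same reason $(U,V)\xrightarrow{R}U$. Next, $L_{i+1}$ is a function of $(V_1,\bar A_i)$, so $(U,V)\xrightarrow{I}V$. Finally, $V\xrightarrow{R}\emptyset$ is exactly (9).

Conversely, suppose that such a chain is given, and put $X_i=(L_i,V_i)$. By the middle arrow, the distribution of $X_i$ given its predecessors, under $s$, is a kernel $r_i$ depending only on $(\bar X_{i-1},\bar A_{i-1})$. Let $t_i$ be a kernel for $U_i$ given $(\bar X_i,\bar U_{i-1},\bar A_{i-1})$ under $s$. By (1) and full support, the measures $Q_{\bar a}$ of the model $(U,V)$ are generated by the $r_i$ and $t_i$.

First generate an array $\mathbf X=(X_i(\bar a_{i-1}))$ by running the $r_i$ down the tree of action sequences. Then, given $\mathbf X$, generate each $U_i(\bar a_{i-1})$ from $t_i$, evaluated along its own branch. Because the $r_i$ do not involve $U$, each branch has distribution $Q_{\bar a}$. Deleting the $V$'s leaves a representation of $U$. Draw the actions from the $g_i$ of the model $U$. By the first arrow, these are also the doctor's probabilities in $(U,V)$.

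The probability $P(\bar A_{k-1}=\bar a_{k-1},\,A_k=b\mid\mathbf X)$ is the integral of $G_k(b)$ against the $t_i$ along branch $\bar a$. This integral is a version of $\mathbb E\{G_k(b)\mid H,V\,;\,s\}$. By (4) it equals $G_k^V(b)$, and by the last arrow this equals $\Pi_k(b)$. These equalities hold almost surely under $P_s$, and hence, by full support, almost surely on every branch. Taking ratios,
$$P(A_k=b\mid\mathbf X,\bar A_{k-1})=\pi_k(b\mid H_k).$$
Since $\mathbf L$ is a function of $\mathbf X$, (9) follows. ∎

The rules therefore commute in one direction only. A derivation that discards by irrelevance and then by randomization can always be rearranged into the form (6). Counter-example A.4 shows that the opposite rearrangement can be impossible.

## 6 Reduction alone

Call a model *reducible* if it can be taken to $\emptyset$ by following arrows forwards only. This is the pattern of iterated covariate reduction and of eliminability, except that we allow arbitrary functions of $U$ as well as subsets of its components. Reducibility behaves quite differently from removability.

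**Theorem 6.1** *Consider models with $n=1$, no $L_1$, binary $A$ and $Y$, finite $U$, and $s$ a fair coin toss, in which all probabilities are positive rationals.*

(a) *For every $d\ge1$, some such model can be reduced to $\emptyset$ in $d$ forward steps and no fewer.*

(b) *Some such models are removable but not reducible. Deciding reducibility is NP-complete, even for models known to be removable.*

*Proof* We use models in which $P(Y=1\mid U=u,A=a)=m(u)$ does not depend on $a$. Put $e(u)=P_o(A=1\mid U=u)$, and picture $u$ as a mass $P(U=u)$ at the point $(e(u),m(u))$.

A reduction partitions these masses into cells. Condition R says that each cell lies on a vertical line, and Condition I that each cell lies on a horizontal line. In either case the reduced model is of the same kind, with each cell replaced by its total mass at its barycentre. (Read backwards, a sequence of reductions is a bi-martingale in the sense of Aumann and Hart 1986.)

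Here $T_1(1)=\mathbb E\{e(U)\mid Y\,;\,s\}$. So, by Theorem 4.2, the model is removable if and only if $e(U)$ and $m(U)$ are uncorrelated. None of this is affected by an affine rescaling of either axis. We may therefore place the points anywhere in the plane, and we leave the masses unnormalized.

(a) Let $v_j=4^{-j}(1,0)$ for odd $j$, and $v_j=4^{-j}(0,1)$ for even $j$. Put
$$p_j=v_1+\dots+v_j,\qquad z_j=p_{j-1}-v_j,\qquad p_0=0.$$
Let $M_d$ have mass $2^{-j}$ at $z_j$ for $1\le j\le d$, and mass $2^{-d}$ at $p_d$.

Each of these points has the form $\sum_i\epsilon_iv_i$ with $\epsilon_i\in\{-1,0,1\}$. Its first coordinate determines the odd-numbered $\epsilon_i$, and its second determines the even-numbered ones, because $2\sum_{i>j}4^{-i}<4^{-j}$. For $j<d$, the point $z_j$ differs from each of $z_{j+1},\dots,z_d,p_d$ both in $\epsilon_j$ and in $\epsilon_{j+1}$, and hence in both coordinates.

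So $z_d$ and $p_d$ are the only two points that share a coordinate. The only non-trivial reduction merges them, and it produces $M_{d-1}$. As $M_0$ is a single point, exactly $d$ steps are needed.

(b) A sequence of non-trivial reductions has fewer steps than $U$ has values, and each step can be checked in rational arithmetic. So the problem is in NP.

For hardness we use PARTITION, which is NP-complete (Karp 1972): given positive integers $w_1,\dots,w_r$ with sum $2w$, decide whether some of them sum to $w$. Place $r$ separate masses $w_1,\dots,w_r$ at $(0,1)$, and call them *items*. Place a further mass $w$ at each of
$$\alpha=(3,0),\qquad\beta=(2,1),\qquad\gamma=(0,-1).$$
The two coordinates have means $1$ and $2/5$, and their product has mean $2/5$. The model is therefore removable.

Suppose that the items can be split into halves of equal mass. Merge one half with $\gamma$, giving mass $2w$ at $(0,0)$, and merge this with $\alpha$ to reach $(1,0)$. Merge the other half with $\beta$ to reach $(1,1)$. A vertical merge completes the reduction.

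Conversely, suppose that the model is reducible, and consider the first step that puts $\alpha$ and $\beta$ in the same cell. Before this step, every cell containing neither of them has abscissa $0$, while their own cells have positive abscissae. Those two cells can thus have grown only by horizontal merges, and are still at heights $0$ and $1$.

The step that joins them is therefore vertical, so their abscissae are equal, and hence at most $2$. Thus the cell of $\alpha$ has absorbed a non-empty collection of the masses at $(0,\pm1)$, with mean height $0$. That collection must consist of $\gamma$ together with items of total mass $w$.

So the model is reducible exactly when the PARTITION instance has a solution. The case $r=1$, $w_1=2$ gives a four-point model that is removable but not reducible. ∎

## 7 Conclusion

Sequential randomization and sequential irrelevance were proposed as two separate sufficient conditions for ignorability. Used together, they preserve the distributions of the record and the agreement profile, and nothing else. The problems they can show to be ignorable are exactly the sequentially exchangeable ones. This describes Robins's condition without potential responses, and it locates the difference between the single-world and cross-world conditions in the order of the two arguments. The freedom to introduce one new variable per stage is essential.

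These results concern derivations by the two rules that retain all the recorded variables. We do not claim that every conditional independence argument for simple stability has this form. We have also kept the actions discrete. For continuous actions, Dawid and Constantinou (2014) show that the irrelevance rule is unsound without further conditions, and we leave the corresponding completeness question open.

## Appendix: Separating the conditions

In each example $Y$ is the only recorded variable apart from the actions, and $s$ chooses the actions independently and uniformly.

**Counter-example A.1** *Simple stability without removability: one ternary action.* Let $U$ be uniform on $\mathbb Z_3$. The doctor sets $A=U$ with probability $1/2$, and otherwise chooses uniformly. Let $P(Y=1\mid U,A)$ be $1/2$, $3/4$ or $1/4$ according as $U-A$ is $0$, $1$ or $2$.

In both regimes the last two cases are equally likely given $A$. So $P(Y=1\mid A)=1/2$, and simple stability holds. However, $P_s(U=A+1\mid A,Y)$ is $1/2$ when $Y=1$ and $1/6$ when $Y=0$. Hence $T_1(A+1)$ depends on $Y$, and no chain removes $U$. The example exploits the gap, noted by Imbens (2000), between a potential response being independent of the treatment and its being independent of the indicator of its own treatment level. ∎

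**Counter-example A.2** *Simple stability without removability: two binary actions.* Let $U_1,U_2$ be independent fair bits, and let the doctor set $A_i=U_i$. Let the probability that $Y=1$ be $1/2$ if $\bar U_2=\bar A_2$, be $1$ if only the second components differ, and be $1/4$ if $U_1\ne A_1$.

Then $P(Y=1\mid\bar A_2)=1/2$ in both regimes. But $T_1=P_s(U_1=A_1\mid H)$ is $3/4$ when $Y=1$ and $1/4$ when $Y=0$. So no chain removes $U$. ∎

**Counter-example A.3** *The intentions must be stopped.* Take $U$ and the doctor as in Counter-example A.2. Let $Y$ be a fresh fair bit if $U_1=A_1$, and let $Y=U_2$ otherwise. Then $T_1(b)=1/2$ and $T_2(b)=1/4$, so the model is removable. The unstopped intentions are $(U_1,U_2)$ themselves, and under $s$ they are not independent of $Y$ given $\bar A_2$. ∎

**Counter-example A.4** *The rules do not commute.* We use a standard example separating (8) from (9). Let $U=(B,C)$ consist of two independent fair bits. The doctor sets $A=B$, and in both regimes $Y=C+AB \pmod 2$. Then $U\xrightarrow{R}B\xrightarrow{I}\emptyset$.

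In every representation $Y(0)+Y(1)=B=A\pmod 2$, so (9) fails. By Theorem 5.1(b), there is no chain $U\xleftarrow{R}(U,V)\xrightarrow{I}V\xrightarrow{R}\emptyset$, whatever the choice of $V$. ∎
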